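# A Short Proof of Convergence for Two-memory Learning in State-based Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** The two-memory better reply algorithm of Li, Xing, He and Cheng is revisited. Their main theorem gives conditions under which play converges almost surely to an action invariant set of recurrent state equilibria. A short proof of the full theorem is presented. It fixes a recurrent class of the learning process and considers the states that follow a change of joint action in that class. These states form a closed set containing no equilibrium state, so the set must be empty. The same argument shows that the self-loop assumption is needed for only two joint actions at each state concerned. An example shows that one is not enough.

**Key words:** State-based games, Uncoupled learning, Recurrent state equilibria, Finite Markov chains.

## 1 Introduction

In many multi-agent control problems, the agents' decisions move an environment which in turn changes their payoffs. State-based games, formulated by Marden [1], describe this feedback by attaching a controlled Markov chain to a finite game with myopic agents. Their solution concept is the recurrent state equilibrium. For state-based potential games, such equilibria can be learned by better replies with inertia [1].

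For ordinary finite games no potential is required. Hart and Mas-Colell [2] showed that uncoupled agents who recall two periods can find a pure Nash equilibrium whenever one exists. Their agents search at random until a joint action is repeated and nobody can improve on it. The amount of recall needed for this task was studied further in [3]. Li, Xing, He and Cheng [4] designed a two-memory algorithm of a similar kind for general state-based games and proved its almost sure convergence. The additional difficulty is that the state must be steered to a suitable place, while repeating a joint action on the way switches off the global search.

The proof in [4] builds a path to equilibrium from every history. Three lemmas construct and repair paths, first for an irreducible averaged state chain and then for a general one. Four types of histories are then treated, three of them with subcases. We know of no other proof of the theorem. Our references and comparisons are to the arXiv text of [4]; the proof in the journal version was not consulted.

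The contribution of this paper is a proof that replaces those lemmas and cases by the closedness of a single set. Only recurrent histories are examined, no probability is estimated, and nothing is quoted beyond two textbook facts on finite Markov chains. Two ingredients are borrowed. Studying a learning process through its recurrent classes is standard, see for example [5]. Using a self-loop to separate two equal joint actions is an idea of [4, Appendix B]. There it is carried out along whole paths, whereas here it is applied to one transition.

Section 2 fixes the notation. Section 3 states the algorithm and the theorem. Section 4 weakens the self-loop assumption, and Section 5 concludes. The Appendix has two parts: the first describes the Markov chain of the algorithm, and the second gives the complete proof.

## 2 Preliminaries

### 2.1 State-based games

**Definition 1** [1] *(State-based game).* A finite state-based game $\mathcal G=\{N,\{A_i\},\{c_i\},X,P\}$ consists of a finite set $N$ of agents, finite action sets $A_i$ with product $A$, a finite state set $X$, payoffs $c_i:A\times X\to\mathbb R$, and a stochastic matrix $P(a;\cdot,\cdot)$ on $X$ for each $a\in A$.

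At time $t$ the agents see $x(t)$ and choose $a(t)\in A$. Then $x(t+1)$ is drawn from $P(a(t);x(t),\cdot)$. Write $G_x$ for the normal form game with payoffs $c_i(\cdot,x)$. Write $X(a|x)$ for the set of states reachable from $x$ in one or more steps of $P(a;\cdot,\cdot)$.

**Definition 2** [1] *(Recurrent state equilibrium).* A pair $[a^*,x^*]$ is a recurrent state equilibrium (RSE) if, for every $y\in X(a^*|x^*)$,

1. $x^*\in X(a^*|y)$;
2. $a^*$ is a pure Nash equilibrium of $G_y$.

The first condition says that $X(a^*|x^*)$ is a recurrent class of $P(a^*;\cdot,\cdot)$ containing $x^*$. Hence every member of
$$R(a^*,x^*):=\{[a^*,y]:y\in X(a^*|x^*)\}$$
is an RSE. Play *converges to an action invariant set of recurrent state equilibria* if $[a(t),x(t)]$ lies in one such set for all sufficiently large $t$.

### 2.2 Finite Markov chains

A set is *closed* if no transition of positive probability leaves it. A *recurrent class* is a nonempty closed set in which every member is reachable from every member. We use the following facts about finite chains [6, Chapters 2 and 3].

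- **(M1)** Every nonempty closed set contains a recurrent class.
- **(M2)** From any initial distribution, the chain almost surely enters a recurrent class in finite time and stays there.

## 3 The two-memory better reply learning algorithm

### 3.1 Available information

At time $t\ge2$, agent $i$ knows its own payoff function and the *history*
$$h(t):=\big(a(t-2),\,a(t-1),\,x(t)\big).$$
It can therefore compute its set of strict better replies,
$$B_i(t):=\big\{a_i'\in A_i:\ c_i(a_i',a_{-i}(t-1),x(t))>c_i(a(t-1),x(t))\big\}.$$

### 3.2 The update rule

The rule is Algorithm 1 of [4]. Agent $i$ has an inertia $\epsilon_i\in(0,1)$. At time $t\ge2$ its set of *alternatives* is

- $B_i(t)$, if $a(t-2)=a(t-1)$;
- $A_i\setminus\{a_i(t-1)\}$, if $a(t-2)\ne a(t-1)$.

An agent with no alternative repeats $a_i(t-1)$. Any other agent repeats $a_i(t-1)$ with probability $\epsilon_i$, and otherwise picks an alternative uniformly. The agents randomize independently. The first two joint actions are uniform in [4], but may be arbitrary here.

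### 3.3 Convergence of the algorithm

Define
$$\bar P:=\frac1{|A|}\sum_{a\in A}P(a;\cdot,\cdot),$$
$$X^*:=\{x\in X:\ [a,x^*]\text{ is an RSE for some }a\in A\text{ and }x^*\in X(a|x)\}.$$
If $[a^*,x^*]$ is an RSE, then $x^*\in X(a^*|x^*)$, and so $x^*\in X^*$.

**Theorem 3** [4, Section 3.3]. *Let $\mathcal G$ be a state-based game with an RSE. Assume that $X^*=X$, or that both of the following hold:*

- **(i)** *every recurrent class of $\bar P$ contains a state $x^*$ such that $[a^*,x^*]$ is an RSE for some $a^*\in A$;*
- **(ii)** *$P(a;x,x)>0$ for all $a\in A$ and $x\in X\setminus X^*$.*

*Then, from every initial state, play under the algorithm converges almost surely to an action invariant set of recurrent state equilibria.*

The idea is as follows. After a change of joint action, any joint action can be played. If the state is then in $X^*$, play may lock in forever, so such a history cannot be recurrent. Outside $X^*$, assumption (ii) lets the process follow any transition of $\bar P$ and arrive just after another change. The states at which changes recur thus form a closed set avoiding $X^*$, which (i) forces to be empty. The proof is given in the Appendix.

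## 4 The role of the self-loop assumption

### 4.1 Two self-loops suffice

Assumption (ii) is used only once in the proof, and less is needed there.

**Proposition 4.** *Suppose that for each $x\in X\setminus X^*$ at least two joint actions $u$ satisfy $P(u;x,x)>0$. Then the conclusion of Theorem 3 holds if and only if (i) holds.*

*Proof.* Appendix B uses (ii) only to find, for given $x\notin X^*$ and $b\in A$, some $u\neq b$ with $P(u;x,x)>0$. The present hypothesis provides one, so (i) is sufficient. Conversely, play that starts in a recurrent class of $\bar P$ violating (i) never leaves that class, and so never reaches an RSE. This is the obstruction noted in [4, Section 4.2]. $\square$

### 4.2 A counterexample with one self-loop

The following variant of the example in [4, Section 3.3] shows that "two" cannot be replaced by "one".

**Example 5.** Let $N=\{1,2\}$, $A_1=A_2=\{1,2\}$ and $X=\{1,2,3,4\}$. State 1 is absorbing and has zero payoffs. At the other states the agents play matching pennies, and agent 2 wins when the actions agree. The next state is uniform on the set shown in Table 1.

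*Table 1. Possible next states in Example 5.*

| State \ Joint action | 11 | 12 | 21 | 22 |
|---|---|---|---|---|
| 2 | {2} | {1} | {4} | {4} |
| 3 | {2, 3} | {4} | {4} | {4} |
| 4 | {3} | {4} | {4} | {4} |

The RSEs are the pairs $[a,1]$, and $\{1\}$ is the only recurrent class of $\bar P$. So (i) holds, and every state has a self-loop under some joint action.

Start at state 4. Every arrival at state 2 from another state follows two plays of 11. Agent 2 then has no strict better reply, so the next joint action is 11 or 21. The first reproduces the same history, and the second leads back to state 4. Hence state 1 is never reached.

## 5 Conclusion

The convergence theorem of [4] follows from one closedness property of the recurrent classes of the learning process. The proof uses the algorithm only through properties (F1)–(F3) below. It therefore applies to every time-invariant rule based on $h(t)$ that has these properties, whatever probabilities the rule assigns.

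## Appendix

## A The Markov chain of the algorithm

The histories $h(t)$, $t\ge2$, form a time-homogeneous Markov chain on the finite set $A\times A\times X$. Call a joint action *feasible* at a history if the algorithm selects it there with positive probability. The transitions of positive probability are exactly
$$(a,b,x)\to(b,d,y),\qquad d\text{ feasible at }(a,b,x),\quad P(d;x,y)>0 .$$

By Section 3.2, a joint action is feasible precisely when each agent either repeats its last action or takes one of its alternatives. This gives three properties.

- **(F1)** At $(a,b,x)$, the joint action $b$ is feasible.
- **(F2)** At $(a,b,x)$ with $a\ne b$, every joint action is feasible.
- **(F3)** At $(b,b,x)$, the joint action $b$ is the only feasible one if and only if it is a pure Nash equilibrium of $G_x$.

## B The proof of Theorem 3

*Proof.* By (M2), it suffices to show that every recurrent class $C$ of the history chain has the form
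$$C=\{(a,a,y):y\in X(a|x)\}\quad\text{for some RSE }[a,x].\tag{1}$$
Indeed, once $h(t)$ is in such a class, $[a(t),x(t)]$ stays in $R(a,x)$. Fix $C$ and put
$$Y:=\{x\in X:\ (a,b,x)\in C\text{ for some }a\ne b\}.$$

*Step 1: $Y\cap X^*=\emptyset$.* Suppose that $(a,b,x)\in C$ with $a\ne b$ and $x\in X^*$. Choose an RSE $[d,x^*]$ with $x^*\in X(d|x)$. By (F2) and (F1), with positive probability the agents play $d$ until the state reaches $x^*$, and then play $d$ once more. The history is now $(d,d,y)$ with $y\in X(d|x^*)$. The set $X(d|x^*)$ is closed under $P(d;\cdot,\cdot)$, and $d$ is a Nash equilibrium at each of its states. So by (F3), $d$ is played forever. The chain cannot return to $(a,b,x)$, which contradicts recurrence.

*Step 2: $Y=\emptyset$.* If $X^*=X$, this is Step 1. Otherwise (i) and (ii) hold, and we claim that $Y$ is closed under $\bar P$. Let $(a,b,x)\in C$ with $a\ne b$, and let $P(d;x,y)>0$ for some $d\in A$. Since $x\notin X^*$, assumption (ii) gives some $u\ne b$ with $P(u;x,x)>0$, for instance $u=a$. By (F2),
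$$
\begin{aligned}
&(a,b,x)\to(b,d,y)&&\text{if }d\ne b,\\
&(a,b,x)\to(b,u,x)\to(u,d,y)&&\text{if }d=b.
\end{aligned}
$$
In each line the last history belongs to $C$ and its two joint actions differ. Thus $y\in Y$, which proves the claim. If $Y$ were nonempty, it would contain a recurrent class of $\bar P$ by (M1), and hence a state of $X^*$ by (i). This contradicts Step 1.

*Step 3: $C$ has the form (1).* By Step 2, the two joint actions of every history in $C$ are equal. Since $C$ is closed, only repetition is feasible in $C$. Take any $(a,a,x)\in C$. The class $C$ is the set of histories reachable from it, so $C=\{(a,a,y):y\in X(a|x)\}$. Each of these histories leads back to $(a,a,x)$, which gives $x\in X(a|y)$. At each of them only $a$ is feasible, so $a$ is a pure Nash equilibrium of $G_y$ by (F3). Therefore $[a,x]$ is an RSE. $\square$

## References

[1] J. R. Marden, State based potential games, *Automatica* 48 (2012), 3075–3088.

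[2] S. Hart and A. Mas-Colell, Stochastic uncoupled dynamics and Nash equilibrium, *Games and Economic Behavior* 57 (2006), 286–303.

[3] A. D. Jaggard, N. Lutz, M. Schapira and R. N. Wright, Self-stabilizing uncoupled dynamics, *Symposium on Algorithmic Game Theory*, 2014; arXiv:1403.5791.

[4] C. Li, Y. Xing, F. He and D. Cheng, A strategic learning algorithm for state-based games, arXiv:1809.05797 (2018). Journal version: *Automatica* 113 (2020), 108615.

[5] H. P. Young, The evolution of conventions, *Econometrica* 61 (1993), 57–84.

[6] J. G. Kemeny and J. L. Snell, *Finite Markov Chains*, Van Nostrand, 1960.
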